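# Unbiased Estimation and the Border Complexity of the Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acceptance/rejection gives exact samples of weighted permutations, and its number of trials gives an unbiased estimate of the reciprocal of the permanent. Its running time is unbounded. We determine when such tasks can be done in bounded time by nonuniform programs that use real arithmetic, square roots, comparisons, real constants and uniform random variates. For a polynomial $Z$ that is positive on a box, the number of steps needed to estimate $1/Z$ without bias on that box is the border complexity of $Z$, up to a polynomial that also involves the degree and the number of variables. So a measure defined by limits of circuits has an exact probabilistic description. For multi-affine $Z$, the lower bound extends to every analytic function of $Z$ that is not a polynomial. As a consequence, the conjecture $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$ is equivalent to the statement that no such function of the permanent can be estimated without bias in polynomially many steps. It is also equivalent to the impossibility of exact, failure-free sampling in polynomially many steps. Both equivalences hold for matrices with real entries in $[\gamma,1]$, for any fixed $\gamma\in(0,1)$.

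## 1 The Permanent.

DEFINITION 1.1. *The partition function of a nonempty family $\mathcal F$ of subsets of $\{1,\dots,m\}$, and its distribution at weights $x\in(0,\infty)^m$, are*

$$Z(x):=\sum_{S\in\mathcal F}\prod_{i\in S}x_i,\qquad \pi(S):=Z(x)^{-1}\prod_{i\in S}x_i. \tag{1.1}$$

*When $\mathcal F$ consists of the perfect matchings of $K_{n,n}$, the weights form a matrix $A$, the function $Z$ is the permanent $\mathrm{per}_n(A)$, and $\pi$ is a distribution on permutations $\sigma$.*

Computing the permanent is $\#P$ hard [23]. Jerrum, Sinclair and Vigoda [14] approximated it in polynomial time, and Chen, Guo, Vigoda and Yang [4] recently reduced the time to $\widetilde O(n^3)$.

Exact answers of a statistical kind are also available. Extending [12], Huber and Law [13] gave an acceptance/rejection algorithm that samples exactly from $\pi$, in polynomial expected time on very dense matrices. Each trial succeeds with probability equal to a known multiple of $\mathrm{per}(A)$, so the rescaled number of trials has mean exactly $1/\mathrm{per}(A)$. Göbel, Liu, Manurangsi and Pappik [8] later gave an exact sampler with polynomial expected time for all bipartite graphs. Unbiased estimates of $1/Z$ and of expectations under $\pi$ are widely used in statistics, where they are built by random truncation [7, 19].

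None of these exact methods has a polynomial worst-case bound. When the only access to a number $p$ is through flips of a $p$-coin, there is a classical explanation: a fixed number of flips can estimate only polynomials in $p$ without bias (compare [10]). This says nothing about an algorithm that can read the matrix. For instance, Kasteleyn's method [17] computes $Z$ outright on planar graphs. That leaves two questions.

1. Which functions of $Z$ can be estimated without bias in a bounded number of steps?
2. For which families can $\pi$ be sampled exactly in a bounded number of steps?

DEFINITION 1.2. *A program has real inputs $x\in\mathbb R^m$ and may contain arbitrary real constants. In one step it applies one of $+,-,\times,\div,\sqrt{\ }$, branches on a sign, or draws an independent uniform variate from $[0,1]$. Suppose that for each $x\in K$ it almost surely halts within $T$ legal steps. It is a $T$-step estimator of $f$ on $K$ if its output is integrable with mean $f(x)$ for all $x\in K$. It is a $T$-step sampler on $K$ if its output has law $\pi$ for all $x\in K$.*

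An estimator may have infinite variance. A sampler is not allowed to report failure. A different program may be used for each $n$.

DEFINITION 1.3. *For a polynomial $f$, let $L(f)$ be the least number of operations $+,-,\times$ that compute $f$ from the variables and complex constants. The border complexity $\underline L(f)$ is the least $s$ such that $f$ is a coefficientwise limit of polynomials with $L\le s$.*

Families of polynomial degree and polynomial border complexity form the class $\overline{\mathrm{VP}}$. By Valiant's completeness theorem [24], the conjecture $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$ says that $\underline L(\mathrm{per}_n)$ is not polynomially bounded [3]. Lower bounds of this kind are the goal of geometric complexity theory [20]. Whether the limit in the definition can be removed is open; see the survey [6].

For the permanent, both questions turn out to be equivalent to this conjecture.

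THEOREM 1.1. *Fix $\gamma\in(0,1)$. The inclusion $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$ is equivalent to each of the following tasks being possible, for all $n$, in $n^{O(1)}$ steps on $[\gamma,1]^{n\times n}$:*

1. *sampling from $\pi$;*
2. *estimating the marginal probability $\pi(\sigma(1)=1)$;*
3. *estimating $1/\mathrm{per}(A)$;*
4. *estimating $\ln\mathrm{per}(A)$;*
5. *estimating $F_n(\mathrm{per}(A))$, for some real analytic functions $F_n$ on $(0,\infty)$, none of which is a polynomial.*

This follows from a general characterization. A polynomial is *multi-affine* if it has degree at most one in each variable.

THEOREM 1.2. *Let $Z$ be a real polynomial of degree $d\ge1$ in $m$ variables.*

*(a) Suppose $\underline L(Z)\le s$, and $Z>0$ on a compact set $K$. Then $1/Z$ and $\ln Z$ have bounded estimators on $K$. If $Z$ is a partition function and $K\subset(0,\infty)^m$, there is also a sampler on $K$. These programs have length and number of steps $(s+d+m)^{O(1)}$. Only their constants depend on $K$.*

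*(b) If $1/Z$ has a $T$-step estimator on a nonempty open set, then*

$$\underline L(Z)=O\big(d^4(T+m)^2\big). \tag{1.2}$$

*(c) Suppose $Z$ is multi-affine, $\mathcal O$ is a nonempty open set, and $F$ is real analytic on an open interval containing $Z(\mathcal O)$. If $F\circ Z$ has a $T$-step estimator on $\mathcal O$, then either $F$ is a polynomial or (1.2) holds.*

The closest earlier results are the reduction from exact sampling to exact counting [15] and Bürgisser's theorem that low-degree factors of small circuits have small border complexity [3]. Part (a) replaces exact counting by border complexity. Parts (b) and (c) rest on an extension of Bürgisser's theorem from zeros of circuits to singularities of their integrals.

Section 2 gives the algorithms for part (a). Section 3 proves the extension of Bürgisser's theorem, and Section 4 deduces parts (b) and (c). Section 5 proves Theorem 1.1.

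## 2 The Algorithm.

Two standard facts about circuits are used throughout. The terms of degree at most $d$ of a circuit of size $s$ can be computed in size $O(d^2s)$ [22]. Its gradient can be computed in size $O(s)$ [1]. Programs simulate complex arithmetic with pairs of reals.

A border computation can be written as $Z+O(t)$, where the constants of the circuit are functions of $t$. Averaging the reciprocal over a small circle of values of $t$ gives exactly $1/Z$. However, the constants are not known to be efficiently computable from $t$. (Requiring this gives the *presentable* border of [2].) We therefore draw the constants themselves at random, and correct by a Jacobian.

Let $V$ be the space of complex polynomials of degree at most $d$ in $m$ variables, with any norm. Let $\mathcal B\subset V$ be the open ball of radius $\epsilon$ about $Z$. Phases I and II depend only on $Z$ and $\epsilon$. They supply the constants of the program, and we do not claim that they are efficient.

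**Phase I: fixing the circuit.** Circuits of size $s$ have finitely many shapes, so $Z$ is a limit of circuits of a single shape. Treat the $O(s)$ constants of that shape as variables $c$, and truncate to degree $d$ in $x$. This gives a polynomial map $c\mapsto\Phi_c\in V$ such that $\Phi_c(x)$ has a circuit of size $O(d^2s)$ in $(c,x)$.

The closure $X$ of the image is an irreducible variety containing $Z$. Let $e=O(s)$ be its dimension. If $e=0$, then $\Phi_c=Z$, and the procedure below can simply return $W=1$ and any $c$. Otherwise, fix all but $e$ of the constants so that the differential still has rank $e$ somewhere. Then $\Phi:\mathbb C^e\to X$ is dominant and generically finite.

**Phase II: choosing coordinates.** As in the construction of hitting sets [11], take generic points $a_1,\dots,a_e\in\mathbb C^m$, and define

$$\lambda(f):=\big(f(a_i)-Z(a_i)\big)_{i=1}^e,\qquad \psi(c):=\lambda(\Phi_c). \tag{2.3}$$

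The cone of directions at infinity of $X$ has dimension $e$. A generic evaluation does not vanish identically on any subvariety of $V$ of positive dimension. So the $e$ evaluations have no common nonzero root in this cone. By Noether normalization, $\lambda:X\to\mathbb C^e$ is proper with finite fibers.

Choose $a_0\in\mathbb C^m$ and $\eta>0$ so that $|f(a_0)-Z(a_0)|>2\eta$ for every $f\ne Z$ in $\lambda^{-1}(0)$. Let $\mathbb D$ be a small open polydisc about $0$. By properness, each point of $\lambda^{-1}(\mathbb D)$ is close to a point of $\lambda^{-1}(0)$. So for small enough $\mathbb D$, the set

$$N:=\{f\in\lambda^{-1}(\mathbb D):|f(a_0)-Z(a_0)|<\eta\}$$

is open and closed in $\lambda^{-1}(\mathbb D)$, and lies within $\epsilon/2$ of $Z$.

By generic finiteness, there is a nonzero polynomial $\Theta$ on $\mathbb C^e$ with two properties. The map $\lambda$ is a finite unramified covering over $\{\Theta\ne0\}$. The map $\Phi$ is a finite unramified covering of constant degree $\mu\ge1$ over $\lambda^{-1}\{\Theta\ne0\}$.

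The set $\mathbb D\setminus\{\Theta=0\}$ is connected, so each of its points has the same number $\nu$ of preimages in $N$. Here $\nu\geq1$, because $N$ is a nonempty open subset of $X$ and $\lambda^{-1}\{\Theta=0\}$ is nowhere dense.

Finally, choose a product of annuli

$$\mathcal R:=\{z:r_i\le|z_i|\le2r_i\text{ for all }i\}\subset\mathbb D$$

on which $\Theta$ has no zero. For this, take $r_i=t^{M^i}$ with $M>\deg\Theta$ and $t$ small, so that one monomial of $\Theta$ dominates the rest. Then $\psi^{-1}(\mathcal R)$ is compact. Let $B\subset\mathbb R^{2e}$ be a box containing it.

**Phase III: averaging.** The randomized part of the algorithm is short.

**Random Circuit**
*Output:* $c$, $W$

```
1)  Draw c uniformly from B
2)  If ψ(c) ∈ ℛ and |Φ_c(a_0) − Z(a_0)| < η
3)     Let W ← |det Dψ(c)|² vol(B) / (μ ν vol(ℛ))
4)  Else let W ← 0
```

This evaluates $e+1$ circuits, $e$ gradients and one determinant, so it takes $(s+d+m)^{O(1)}$ steps.

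THEOREM 2.1. *The weight $W$ is bounded, and $\Phi_c\in\mathcal B$ whenever $W>0$. For every holomorphic $g:\mathcal B\to\mathbb C$,*

$$\mathbb E[W\,g(\Phi_c)]=g(Z), \tag{2.4}$$

*where the product is taken to be $0$ when $W=0$.*

*Proof.* The Jacobian is bounded on $B$, and $W>0$ implies $\Phi_c\in N$. For $z\in\mathbb D\setminus\{\Theta=0\}$, put

$$g^*(z):=\sum_{f\in N,\ \lambda(f)=z}g(f).$$

This function is holomorphic and bounded, so it extends holomorphically to $\mathbb D$ by Riemann's extension theorem. As $z\to0$, properness forces all $\nu$ points in the sum to tend to $Z$. Hence $g^*(0)=\nu g(Z)$.

The real Jacobian of $\psi$ is $|\det D\psi|^2$. Changing variables, and then applying the mean value property in each coordinate, gives

$$\mathbb E[Wg(\Phi_c)]=\frac{\mu}{\mu\nu\,\mathrm{vol}(\mathcal R)}\int_{\mathcal R}g^*(z)\,dz=\frac{g^*(0)}{\nu}=g(Z).\qquad\square$$

**The estimators.** Choose $\epsilon$ so that $|f(x)-Z(x)|\le Z(x)/2$ for all $f\in\mathcal B$ and $x\in K$. Run Random Circuit, put $\zeta=\Phi_c(x)$, and draw a uniform variate $U$. Output $0$ if $W=0$, and otherwise output

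$$W\,\mathrm{Re}\,\frac1\zeta\qquad\text{or}\qquad W\,\mathrm{Re}\,\frac{\zeta-1}{1+U(\zeta-1)}. \tag{2.5}$$

Both outputs are bounded. Given $c$, the second fraction has mean $\ln\zeta$. So by (2.4), the two means are $1/Z(x)$ and $\ln Z(x)$.

**The sampler.** Now let $Z$ be a partition function. As in [15], the elements of $S$ are decided one at a time. For $b\in\{0,1\}^j$, let $Z_b$ be the total weight of the sets whose indicator vectors begin with $b$. The next bit should be $1$ with probability $Z_{b1}/Z_b$. It is enough to produce a random number in $[0,1]$ with that mean.

Let $x(b,t)$ be obtained from $x$ by replacing $x_i$ with $tb_ix_i$ for $i\le j$. Then $Z_b$ is the coefficient of $t^{b_1+\dots+b_j}$ in $Z(x(b,t))$. Interpolation at $t=0,\dots,m$ gives $Z_b=\ell_b(Z)$, where $\ell_b(f)$ is a fixed linear combination of the $m+1$ values $f(x(b,t))$. These functionals are bounded uniformly in $b$ and $x\in K$. There is also an $\omega>0$ such that every nonzero $Z_b$ lies in $[\omega,1/\omega]$ on $K$.

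Choose $\epsilon$ so that $|\ell_b(f)-Z_b|\le\omega/2$ on $\mathcal B$. When $Z_b>0$, Theorem 2.1 shows that

$$R_b:=W\,\mathrm{Re}\big(1/\ell_b(\Phi_c)\big)$$

has mean $1/Z_b$. It satisfies $|R_b|\le C$ for some constant $C$, which may be enormous.

To offset $C$, we build a second estimate with a very small error. After fixing $C$, choose $c_0$ so that $\widetilde Z:=\mathrm{Re}\,\Phi_{c_0}$ is within $\epsilon'$ of $Z$, where real parts are taken coefficientwise. For $a\in\{0,\dots,m\}^m$, the value $Z(a)$ is an integer in $[0,(m+1)^m]$. If $\epsilon'$ is small, it is the integer nearest to $\widetilde Z(a)$, and binary search finds it in polynomially many steps.

Let $I_0,\dots,I_m$ be the Lagrange basis polynomials for the nodes $0,\dots,m$. For a uniformly random $a$, put

$$\widehat Z(x):=\widetilde Z(x)+(m+1)^m\big(Z(a)-\widetilde Z(a)\big)\prod_{i=1}^m I_{a_i}(x_i). \tag{2.6}$$

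Lagrange's formula gives $\mathbb E[\widehat Z]=Z$. Also $\widehat Z\to Z$ for every $a$ as $\epsilon'\to0$.

**Generate Sample**
*Input:* $x$  *Output:* $b\in\{0,1\}^m$

```
1)  Let b be the empty string
2)  Repeat m times
3)     Let z_0 ← ℓ_{b0}(Z̃), z_1 ← ℓ_{b1}(Z̃)
4)     If z_i < ω/2 for some i, append 1 − i to b
5)     Else
6)        Let p ← z_1 / (z_0 + z_1)
7)        Draw fresh, independent copies of R_b and Ẑ
8)        Let p̂ ← p + (ℓ_{b1}(Ẑ) − p ℓ_b(Ẑ)) R_b
9)        Append 1 to b with probability p̂, and 0 otherwise
```

THEOREM 2.2. *For small enough $\epsilon'$, the output has law $\pi$ for every $x\in K$.*

*Proof.* Assume inductively that $Z_b>0$. For small $\epsilon'$, we have $z_i<\omega/2$ exactly when $Z_{bi}=0$, so line 4 is correct.

Otherwise $Z_{b1}/Z_b\in[\omega^2,1-\omega^2]$. As $\epsilon'\to0$, the number $p$ tends to this ratio, and the bracket in line 8 tends to $0$. The convergence is uniform in $x$, $b$ and $a$. Since $C$ does not depend on $\epsilon'$, we can ensure that $\hat p\in[0,1]$ always. By independence,

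$$\mathbb E[\hat p]=p+\frac{Z_{b1}-pZ_b}{Z_b}=\frac{Z_{b1}}{Z_b}.$$

The conditional probabilities of the $m$ bits multiply to $\pi(S)$. □

Every procedure above has polynomial length and takes polynomially many steps. This proves Theorem 1.2(a).

## 3 Generalizing Bürgisser's Theorem.

Kaltofen [16] showed that factors of a small circuit of low degree have small circuits. Bürgisser [3] allowed the circuit to have exponential degree, and showed that its low-degree factors have small border complexity. His proof perturbs the circuit and applies Newton iteration, and we use both ideas.

The mean of a program is an integral in many variables, and is usually not even algebraic. The role of the factors will be played by its complex singularities. The appropriate class of functions is due to Nilsson [21].

DEFINITION 3.1. *Let $\Delta$ be a nonzero polynomial on $\mathbb C^M$, and let $X_\Delta:=\{\Delta\neq0\}$. A function on an open set $\mathcal O\subset\mathbb R^M$ is in $\mathcal N(\Delta)$ if, near each point of $\mathcal O\cap X_\Delta$, it agrees with a holomorphic germ that has these properties.*

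- *(N1) The germ continues analytically along every path in $X_\Delta$.*
- *(N2) Its continuations along loops span a finite-dimensional space.*
- *(N3) On each simply connected semialgebraic subset of $X_\Delta$, each branch has modulus at most $C(1+|\xi|)^a|\Delta(\xi)|^{-b}$, for some constants $C,a,b\ge0$.*

A sum of functions in $\mathcal N(\Delta_1)$ and $\mathcal N(\Delta_2)$ is in $\mathcal N(\Delta_1\Delta_2)$.

THEOREM 3.1. *Suppose $f$ has a $T$-step estimator on a nonempty open set $\mathcal O\subset\mathbb R^m$. Then there is a nonzero polynomial $\Delta$ such that $f\in\mathcal N(\Delta)$, and every polynomial $G$ of degree $d\ge1$ with $\{G=0\}\subseteq\{\Delta=0\}$ in $\mathbb C^m$ satisfies*

$$\underline L(G)=O\big(d^4(T+m)^2\big).$$

We quote the following form of the regularity theorem for periods. See [21], [9], and [5, Chapter II, §§4, 6, 7].

LEMMA 3.1. *Let $k$ be odd. Let $P$ and $Q$ be polynomials in $(\xi,u)\in\mathbb C^M\times\mathbb C^k$, with $\deg_uQ=D$ and $\deg_uP\le D-k-1$. Let $\Gamma(\xi)$ be the discriminant of the homogenization of $Q$ in $u$, and suppose $\Gamma\not\equiv0$. If this homogenization has no zero in $\mathbb{RP}^k$ for $\xi$ in an open set $\mathcal O\subset\mathbb R^M$, then $\int_{\mathbb R^k}(P/Q)\,du$ is in $\mathcal N(\Gamma)$ on $\mathcal O$.*

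Here $\Gamma$ vanishes exactly when the projective hypersurface $Q=0$ is singular. The integrand is a regular form on the complement of this hypersurface, and $\mathbb{RP}^k$ is an oriented cycle there. The complements form a locally trivial family over $X_\Gamma$, which gives (N1) and (N2). Property (N3) is the regularity of the Gauss–Manin connection.

We also need to pass to limits. The proof of the next lemma is in the appendix.

LEMMA 3.2. *Let $f(\xi,t)$ be in $\mathcal N(\Delta)$ on $\mathcal O\times(0,1)$. Let $\Delta_0(\xi)$ be the coefficient of the lowest power of $t$ occurring in $\Delta$. If the finite limit $f_0(\xi)=\lim_{t\downarrow0}f(\xi,t)$ exists for all $\xi\in\mathcal O$, then $f_0\in\mathcal N(\Delta_0)$.*

Volumes of semialgebraic sets can be written as limits of rational integrals [18]. We need a representation that keeps both the dimension and the circuit size small.

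LEMMA 3.3. *If $f$ has a $T$-step estimator on $\mathcal O$, then $f$ is a finite sum of terms*

$$\lim_{\theta}\int_{\mathbb R^k}\frac PQ\,du,\qquad Q=Q_0+\delta\Big(\beta_0+\sum_{i=1}^k(u_i^D+\beta_iu_i+1)\Big). \tag{3.7}$$

*The coordinates of $\theta=(\kappa,\tau,\delta,\beta_0,\dots,\beta_k)\in(0,1)^{k+4}$ tend to $0$ one at a time, from right to left. The polynomials $P$ and $Q_0$ are real and depend on $(x,\kappa,\tau,u)$, and $Q_0>0$ when $\kappa,\tau>0$. The number $k=O(T)$ is odd, $D$ is even, $D>\deg_uQ_0$, $D\ge\deg_uP+k+1$, and $L(Q)=O(T^2)$.*

*Proof.* Unroll the program into a finite tree. Insert tests so that it divides only by nonzero numbers and takes roots only of positive numbers. The root of $0$ is handled by a branch, and illegal or unfinished runs output $0$.

Store each number as a pair $p/q$ with $q>0$. Its inverse is $pq/p^2$, and its root is $\sqrt{pq}/q$. Store a uniform variate as $1/(1+v)$, where $v$ has density $(1+v)^{-2}$ on $(0,\infty)$. These changes multiply the depth by a constant.

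There is one term for each leaf, namely the mean of the output on the event that the leaf is reached. Fix a leaf. Its path contains $r=O(T)$ draws, roots and tests. Attach a variable $v_j>0$ to the $j$th of these. Each root or test has an argument $p_j$, which is a polynomial in $x$ and the earlier draw and root variables. The output is a ratio $p/q$ of two such polynomials. Put

$$h_j:=\begin{cases}p_j&\text{for a root,}\\ p_j-\tau&\text{for a test that requires }p_j>0,\\ \tau-p_j&\text{for a test that requires }p_j\le0.\end{cases}$$

Define a noisy run along the path, using the same draws. At each root or test, take an independent standard Cauchy variate $C_j$. Kill the run if $h_j+\tau^2C_j\le0$, and otherwise set $v_j=(h_j+\tau^2C_j)^{1/2}$. Given the past, $v_j$ has the subprobability density

$$\frac{2v_j}{\pi}\cdot\frac{\tau^2}{(v_j^2-h_j)^2+\tau^4},\qquad v_j>0, \tag{3.8}$$

where, in this proof only, $\pi$ is the usual constant.

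Fix the draws and the $C_j$, and let $\tau\to0$. As long as the exact run follows the path, induction shows that the noisy root variables and arguments differ from the exact ones by $O(\tau^2)$. This uses that exact radicands are positive and that test variables are never used later. The margin $\tau$ dominates this error, so each noisy test agrees with the exact one, even when $p_j=0$. Thus for small $\tau$ the noisy run survives exactly when the exact run reaches the leaf. In that case its values of $p$ and $q$ converge to the exact ones.

Replace the output by

$$Y_\kappa:=\frac{pq}{q^2+\kappa(1+p^2)}.$$

For fixed $\kappa>0$ this is bounded and continuous. On the exact run, $|Y_\kappa|\le|p/q|$ and $Y_\kappa\to p/q$ as $\kappa\to0$. Two applications of dominated convergence show that the term for the leaf is

$$\lim_{\kappa\downarrow0}\lim_{\tau\downarrow0}\mathbb E[Y_\kappa;\text{ the noisy run survives}].$$

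By (3.8), this expectation is the integral of a rational function over $(0,\infty)^r$. Substitute $v_j=u_{2j-1}^2+u_{2j}^2$, replacing $dv_j$ by $du_{2j-1}du_{2j}/\pi$. Add one more variable $u_k$ with the Cauchy density, so that $k=2r+1$. The result is an absolutely convergent integral of $P/Q_0$ over $\mathbb R^k$, with $Q_0>0$ and $L(P),L(Q_0)=O(T)$.

The degrees are $2^{O(T)}$, so $D$ can be a power of two with $\log D=O(T)$. Repeated squaring gives $L(Q)=O(T^2)$. Finally, the bracket in (3.7) is positive, so $0<Q_0/Q\le1$. The limits in the $\beta_i$ and $\delta$ follow by dominated convergence. □

Fix one term of (3.7), and let $\Gamma(x,\theta)$ be its discriminant. When $\delta\ne0$, the leading form of $Q$ is $\delta\sum_i u_i^D$, so the hypersurface has no singular point at infinity. Hence, for complex $(x,\theta)$ with $\delta\ne0$, we have $\Gamma=0$ exactly when the system

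$$Q=0,\qquad\nabla_uQ=0 \tag{3.9}$$

has a solution $u\in\mathbb C^k$. A generic $\beta_0$ rules out a solution, so $\Gamma\not\equiv0$.

Take lowest coefficients of $\Gamma$ in the coordinates of $\theta$, from right to left, and call the resulting nonzero polynomial $\Gamma_0(x)$. By Lemma 3.1 and repeated use of Lemma 3.2, the term is in $\mathcal N(\Gamma_0)$. Although $\Gamma_0$ may have exponential degree, its roots can be approximated by small circuits.

LEMMA 3.4. *Take any linear coordinates $x=(y,w)\in\mathbb C^{m-1}\times\mathbb C$, and let $d\ge1$. Let $\varphi$ be holomorphic on a ball, with $\Gamma_0(y,\varphi(y))\equiv0$. For almost every $y_0$ in the ball, there are polynomials $\chi_j(y)$ with $L(\chi_j)=O(d(T+m)^2)$ whose Taylor coefficients at $y_0$ of order at most $d$ converge to those of $\varphi$.*

*Proof.* **Generic solutions are nondegenerate.** View (3.9) as $k+1$ equations in $(w,u)$. Fix $y,\kappa,\tau$ and $\delta\ne0$, and write $Q/\delta=H+\beta_0+\sum_i\beta_iu_i$, where $H$ does not involve $\beta$. After an invertible triangular combination of its equations, the system becomes

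$$(\beta_0,\beta_1,\dots,\beta_k)=\Big(\sum_iu_i\partial_{u_i}H-H,\ -\nabla_uH\Big).$$

By Sard's theorem, for almost every $\beta\in\mathbb C^{k+1}$, every solution has an invertible Jacobian. By Fubini's theorem, almost every complex $\theta$ has this property for almost every $y$. Call such a $\theta$ good.

**The root $\varphi$ is a limit of roots at good parameters.** By its construction, $\Gamma_0$ is a limit of scalar multiples of polynomials $\Gamma(\cdot,\theta)$. Good parameters are dense, so there are good $\theta_j$ and multiples $\Gamma_j$ of $\Gamma(\cdot,\theta_j)$ with $\Gamma_j\to\Gamma_0$. Since $\Gamma_0$ involves $w$, we may assume that each $\Gamma_j$ does.

For $j\ge0$, let $E_j(y)$ be the resultant in $w$ of the squarefree part of $\Gamma_j$ and its $w$-derivative. These are nonzero polynomials of bounded degree. Normalize them, and pass to a subsequence along which they converge to some $E_\infty\not\equiv0$. Almost every $y_0$ satisfies $E_0(y_0)E_\infty(y_0)\ne0$ and makes all solutions of (3.9) nondegenerate for every $\theta_j$. Fix such a point.

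On one small closed ball about $y_0$, the $E_j$ have no zeros for large $j$. So the roots of $\Gamma_j(y,\cdot)$ are holomorphic functions on that ball. After shrinking the ball, choose a closed disc of values of $w$ that contains $\varphi(y)$ in its interior and contains no other root of $\Gamma_0(y,\cdot)$.

By Hurwitz's theorem, for large $j$ some root $\varphi_j$ of $\Gamma_j$ lies in this disc at $y_0$. Since $\Gamma_j\to\Gamma_0$ uniformly on compact sets, $\varphi_j$ cannot meet the boundary circle, and $\varphi_j\to\varphi$ uniformly. Therefore its Taylor coefficients at $y_0$ converge as well.

**Newton iteration computes $\varphi_j$.** Fix $j$, and put $\theta=\theta_j$. The derivative $\partial Q/\partial u_i$ is $\delta Du_i^{D-1}$ plus terms of lower degree in $u$. So solutions $u$ of (3.9) stay bounded when $(y,w)$ is bounded.

At $(y_0,\varphi_j(y_0))$ there are finitely many solutions $u$, all nondegenerate. Each extends to a holomorphic solution $(w^{(l)}(y),u^{(l)}(y))$ by the implicit function theorem. By boundedness, these account for all solutions with $(y,w)$ nearby. Hence $\prod_l(\varphi_j-w^{(l)})\equiv0$ near $y_0$, and $\varphi_j=w^{(l)}$ for some $l$.

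Write (3.9) as $\Sigma(y,\zeta)=0$, with $\zeta=(w,u)$. Let $\zeta_0$ be the value of this solution at $y_0$, and let $J$ be the Jacobian there. Starting from $\zeta_0$, each iteration

$$\zeta\leftarrow\zeta-J^{-1}\Sigma(y,\zeta)$$

makes one more order in $y-y_0$ correct. An iteration costs $O(T^2)$ operations for $Q$, its gradient and the constant matrix $J^{-1}$, and $O(m^2)$ for the change of coordinates. Let $\chi_j$ be the first coordinate after $d$ iterations. □

*Proof of Theorem 3.1.* Let $\Delta$ be the product of the polynomials $\Gamma_0$ over all terms of (3.7). Then $f\in\mathcal N(\Delta)$.

Given $G$, choose linear coordinates and scale so that $G$ is monic of degree $d$ in $w$. Over some ball of values of $y$,

$$G(y,w)=\prod_{i=1}^d\big(w-\varphi_i(y)\big), \tag{3.10}$$

where the $\varphi_i$ are holomorphic and may repeat. Since $\Delta(y,\varphi_i(y))\equiv0$, each $\varphi_i$ is a root of one of the $\Gamma_0$. Choose $y_0$ so that Lemma 3.4 applies to all $d$ roots.

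Replace each $\varphi_i$ in (3.10) by its $j$th approximation. The product has a circuit of size $O(d^2(T+m)^2)$. Truncate it to total degree $d$ in $(y-y_0,w)$. The resulting polynomials have size $O(d^4(T+m)^2)$ and converge to $G$. □

## 4 Functions That Are Not Polynomials.

To apply Theorem 3.1, we must find a singularity of the function being estimated. For rational functions this is immediate.

LEMMA 4.1. *Let $G_1$ and $G$ be coprime polynomials, with $\deg G=d\ge1$. If $G_1/G$ has a $T$-step estimator on a nonempty open set, then $\underline L(G)=O(d^4(T+m)^2)$.*

*Proof.* Take $\Delta$ from Theorem 3.1 for $f=G_1/G$. The identity $Gf=G_1$ persists under continuation throughout the connected set $X_\Delta$. So $G_1\Delta$ vanishes wherever $G$ does. By coprimality, every irreducible factor of $G$ divides $\Delta$. □

Taking $G_1=1$ proves Theorem 1.2(b).

*Proof of Theorem 1.2(c).* Suppose $F$ is not a polynomial, and take $\Delta$ from Theorem 3.1 for $F\circ Z$. Choose $x_0\in\mathcal O$ such that $\Delta(x_0)\ne0$, and $\partial_wZ(x_0)\ne0$ for every variable $w$ that occurs in $Z$. Put $z_0=Z(x_0)$.

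For any such variable $w$, write $Z=wZ_1(y)+Z_0(y)$, where $y$ denotes the remaining variables. Let $y_0$ be their values at $x_0$. For fixed $y$ near $y_0$, the number $z=Z(y,w)$ is an affine coordinate on the complex $w$-line.

The Taylor series of $F$ at $z_0$ has a finite radius of convergence. To see this, suppose it defines an entire function. Apply (N3) on the line $y=y_0$, to the two halves of the exterior of a large disc. There $|\Delta|$ is bounded below, so the entire function has polynomial growth. By Liouville's theorem $F$ is then a polynomial, which is a contradiction.

Let $z_*$ be a singular point on the circle of convergence. It depends only on $F$ and $z_0$, and not on the choice of $w$.

For real $y$ near $y_0$, the point $z=z_0$ of the corresponding line lies in $\mathcal O\cap X_\Delta$. In particular, $\Delta$ has finitely many zeros on that line. Suppose $z_*$ is not one of them. Then there is a path from $z_0$ to $z_*$ that avoids these zeros and stays inside the disc of convergence until its endpoint. By (N1), the series continues across $z_*$, which is impossible. Therefore

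$$\Delta\Big(y,\frac{z_*-Z_0(y)}{Z_1(y)}\Big)=0 \tag{4.11}$$

for all real $y$ near $y_0$, and hence identically.

Each irreducible factor of $Z-z_*$ has degree one in some variable $w$. Its zero set is the closure of the graph in (4.11) for that variable. So $\{Z=z_*\}\subseteq\{\Delta=0\}$. Theorem 3.1 bounds $\underline L(Z-z_*)$, and one more addition gives (1.2). □

Some hypothesis on $Z$ is needed in (c). For example, if $Z=\mathrm{per}^2$, then $\sqrt Z$ is easy to estimate on positive matrices.

## 5 Dense Matrices.

*Proof of Theorem 1.1.* Here $m=n^2$ and $d=n$. If $\underline L(\mathrm{per}_n)$ is polynomially bounded, Theorem 1.2(a) solves tasks 1, 3 and 4. A solution of task 1 solves task 2, and tasks 3 and 4 are instances of task 5.

It remains to show that task 2 and task 5 each force a polynomial bound on $\underline L(\mathrm{per}_n)$. For task 5, apply Theorem 1.2(c) on $(\gamma,1)^{n\times n}$.

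For task 2, let $n\ge2$. The marginal is

$$\pi(\sigma(1)=1)=\frac{A(1,1)\,\mathrm{per}_{n-1}(A')}{\mathrm{per}_n(A)}, \tag{5.12}$$

where $A'$ omits the first row and column. The permanent is irreducible. Indeed, the factors of a multi-affine polynomial use disjoint sets of variables. Two entries in a common row or column never occur in the same monomial, so they belong to the same factor, and hence all entries do. The numerator in (5.12) is not a multiple of the permanent, so Lemma 4.1 applies. □

Quantitatively, a $T$-step solution of any of the five tasks gives $\underline L(\mathrm{per}_n)=O(n^4(T+n^2)^2)$.

The exclusion of polynomials in task 5 is necessary. For a uniform permutation $\sigma$, the quantity $n!\prod_iA(i,\sigma(i))$ has mean $\mathrm{per}(A)$. Products of independent copies then estimate any polynomial of degree $k$ in the permanent, in $(kn)^{O(1)}$ steps.

The worst-case bound on the number of steps is also necessary. The doubly stochastic scaling of a matrix in $[\gamma,1]^{n\times n}$ has entries at most $\gamma^{-2}/n$. So the analysis in [13, Section 4] gives polynomial *expected* time for tasks 1, 2 and 3. The upper bound used there contains a logarithm, which is not one of our instructions. Inflating that bound by $1+1/n$ for each unassigned column leaves room for a rational approximation, and costs only a constant factor in the acceptance probability.

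## 6 Conclusions.

For real-arithmetic programs with uniform variates, the worst-case cost of estimating $1/Z$ without bias is polynomially equivalent to the border complexity of $Z$. Randomness removes the limit from a border computation exactly. In the other direction, integration creates no low-degree singular hypersurface of large border complexity.

Thus the random running time of acceptance/rejection for dense permanents can be replaced by a polynomial worst-case bound if and only if $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$. If that inclusion fails, the classical restriction of unbiased estimation to polynomials applies even to programs that see the whole matrix.

The programs of Section 2 are nonuniform and use exact real constants. The lower bounds need an open set of weights, so they do not address programs that are correct only on 0-1 matrices. They also do not cover exponentials, logarithms, rounding or Gaussian variates as single instructions.

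## References

[1] W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoret. Comput. Sci., 22 (1983), pp. 317–330.

[2] C. S. Bhargav, P. Dwivedi, and N. Saxena, *Learning the coefficients: A presentable version of border complexity and applications to circuit factoring*, Proc. 56th ACM Sympos. on Theory of Computing, 2024.

[3] P. Bürgisser, *The complexity of factors of multivariate polynomials*, Found. Comput. Math., 4 (2004), pp. 369–396. Corrected version, arXiv:1812.06828.

[4] X. Chen, H. Guo, E. Vigoda, and X. Yang, *An $\widetilde O(n^3)$-time FPRAS for the permanent*, arXiv:2609.20717, 2026.

[5] P. Deligne, *Équations différentielles à points singuliers réguliers*, Lecture Notes in Math. 163, Springer, 1970.

[6] P. Dutta and V. Lysikov, *Recent advances in debordering methods*, arXiv:2510.13049, 2025.

[7] P. W. Glynn and C.-H. Rhee, *Exact estimation for Markov chain equilibrium expectations*, J. Appl. Probab., 51A (2014), pp. 377–389.

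[8] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, *Perfect sampling from rapidly mixing Markov chains*, arXiv:2410.00882, 2024.

[9] P. A. Griffiths, *On the periods of certain rational integrals I, II*, Ann. of Math., 90 (1969), pp. 460–541.

[10] P. R. Halmos, *The theory of unbiased estimation*, Ann. Math. Statist., 17 (1946), pp. 34–43.

[11] J. Heintz and C. P. Schnorr, *Testing polynomials which are easy to compute*, Proc. 12th ACM Sympos. on Theory of Computing, 1980, pp. 262–272.

[12] M. Huber, *Exact sampling from perfect matchings of dense regular bipartite graphs*, Algorithmica, 44 (2006), pp. 183–193.

[13] M. Huber and J. Law, *Fast approximation of the permanent for very dense problems*, Proc. 19th ACM-SIAM Sympos. on Discrete Algorithms, 2008, pp. 681–689.

[14] M. Jerrum, A. Sinclair, and E. Vigoda, *A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries*, J. ACM, 51 (2004), pp. 671–697.

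[15] M. Jerrum, L. Valiant, and V. Vazirani, *Random generation of combinatorial structures from a uniform distribution*, Theoret. Comput. Sci., 43 (1986), pp. 169–188.

[16] E. Kaltofen, *Factorization of polynomials given by straight-line programs*, in Randomness and Computation, JAI Press, 1989, pp. 375–412.

[17] P. W. Kasteleyn, *Graph theory and crystal physics*, in Graph Theory and Theoretical Physics, Academic Press, 1967, pp. 43–110.

[18] P. Lairez, M. Mezzarobba, and M. Safey El Din, *Computing the volume of compact semi-algebraic sets*, Proc. ISSAC, 2019.

[19] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, and D. Simpson, *On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods*, Statist. Sci., 30 (2015), pp. 443–467.

[20] K. Mulmuley and M. Sohoni, *Geometric complexity theory I*, SIAM J. Comput., 31 (2001), pp. 496–526.

[21] N. Nilsson, *Some growth and ramification properties of certain integrals on algebraic manifolds*, Ark. Mat., 5 (1965), pp. 463–476.

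[22] V. Strassen, *Vermeidung von Divisionen*, J. Reine Angew. Math., 264 (1973), pp. 184–202.

[23] L. G. Valiant, *The complexity of computing the permanent*, Theoret. Comput. Sci., 8 (1979), pp. 189–201.

[24] L. G. Valiant, *Completeness classes in algebra*, Proc. 11th ACM Sympos. on Theory of Computing, 1979, pp. 249–261.

## 7 Appendix

The proof of Lemma 3.2 identifies the limit with a coefficient in an expansion at $t=0$. That coefficient is a contour integral, which can be continued in $\xi$.

*Proof of Lemma 3.2.* Write $\Delta=t^e(\Delta_0(\xi)+t\Delta_1(\xi,t))$. For small $c>0$ and a large integer $a$, put

$$\rho(\xi):=c\,|\Delta_0(\xi)|\,(1+|\xi|)^{-a}.$$

This is a semialgebraic function with $\rho<1/2$, and

$$|\Delta(\xi,t)|\ge\tfrac12|t|^e|\Delta_0(\xi)|\qquad\text{for }|t|<2\rho(\xi). \tag{7.13}$$

So the tube $\{\xi\in X_{\Delta_0},\ 0<|t|<2\rho(\xi)\}$ lies in $X_\Delta$. It is homeomorphic to the product of $X_{\Delta_0}$ and a punctured disc.

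Fix $\xi_0\in\mathcal O\cap X_{\Delta_0}$ and a small real ball about it. The part of the tube over this ball with $t>0$ is connected. So on that part, $f$ is the continuation of its germ at $(\xi_0,\rho(\xi_0))$. Let $\mathcal V$ be the finite-dimensional span of the branches of this germ.

**The expansion.** The loop about $t=0$ acts on $\mathcal V$ by an invertible operator $\mathsf M$. Write $\mathsf M=\exp(2\pi i\Lambda)$, where $\Lambda$ is a polynomial in $\mathsf M$ whose eigenvalues $\alpha$ have real parts in $[0,1)$. Let $\Pi_\alpha$ be the projections onto its generalized eigenspaces.

For $g\in\mathcal V$, the function $t^{-\Lambda}g=\sum_j(-\ln t)^j\Lambda^jg/j!$ is unchanged by the loop. Hence there is a finite expansion

$$f=\sum_{\alpha,b}t^\alpha(\ln t)^b\,g_{\alpha,b}(\xi,t),\qquad g_{\alpha,b}:=\frac1{b!}\,t^{-\Lambda}(\Lambda-\alpha)^b\Pi_\alpha f, \tag{7.14}$$

in which each $g_{\alpha,b}$ is single-valued and holomorphic on the punctured disc. For each fixed $\xi$, property (N3) on a slit disc shows that $g_{\alpha,b}$ is meromorphic at $t=0$. Put $g_{0,0}=0$ if $0$ is not an eigenvalue.

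**The limit.** Fix a real $\xi$ in the ball, and insert the Laurent series into (7.14). Apart from a remainder that tends to $0$, this leaves a finite linear combination of distinct terms $t^\lambda(\ln t)^b$ with $\mathrm{Re}\,\lambda\le0$.

Such a combination has a finite limit only if it is constant. Indeed, subtract the limit and suppose that some term remains. After division by the largest order of growth present, we obtain a nonzero trigonometric sum in $\ln t$ that tends to $0$. This is impossible, since its mean square is positive.

So the limit is the constant Laurent coefficient of $g_{0,0}$:

$$f_0(\xi)=\frac1{2\pi i}\oint_{|t|=\rho(\xi)}g_{0,0}(\xi,t)\,\frac{dt}t. \tag{7.15}$$

**The three properties.** The right side of (7.15) is holomorphic in $\xi$, since the radius can be held fixed locally. It continues along any path in $X_{\Delta_0}$ by moving the circle within the tube. This proves (N1).

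Loops in $\xi$ commute with $\mathsf M$, because the tube is a product. So continuing (7.15) along a loop replaces $f$ by another element of $\mathcal V$. The formula is linear in $f$, which proves (N2).

Finally, let $S\subset X_{\Delta_0}$ be simply connected and semialgebraic. The set

$$\{(\xi,t):\xi\in S,\ |t|=\rho(\xi),\ t\ne-\rho(\xi)\}$$

has the same two properties. On it, $g_{0,0}$ is a finite combination of branches of $f$ multiplied by powers of $\ln t$. Property (N3) for $f$, together with (7.13), bounds this combination by $C(1+|\xi|)^{a'}|\Delta_0(\xi)|^{-b'}$. By (7.15), the same bound holds for the branch of $f_0$ on $S$. This proves (N3). □
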